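# A Short Convergence Proof for Parameter-Free Compressed Federated Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper revisits the convergence theorems of Yan, Zhong, and Zhang (2026) for the parameter-free federated algorithms ParFreFL and ComParFreFL. We derive both from one identity and two short inductions. The proof keeps the original assumptions and stepsizes, and covers arbitrary data heterogeneity, local updates, client sampling, and biased compression. It uses no Young inequality, sampling-variance formula, or auxiliary potential function. Its constants are explicit, which also clarifies how the original statements must be read. With purely numerical hidden constants they are false: they need a dependence on the participation ratio, and the compressed bound omits two terms. We prove both theorems with these qualifications and show by counterexamples that none can be dropped.

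## 1. Introduction

Parameter-free methods choose their stepsizes without knowing the smoothness, noise level, or optimality gap of the problem. Normalized momentum is a common way to achieve this. Every step has a known length, so the gradient moves slowly enough for a running average to track it (Cutkosky & Mehta, 2020).

In federated learning (FL) (McMahan et al., 2017), tracking is harder. Clients drift during local training, only some are sampled in each round, and their messages may be compressed. PAdaMFed (Yan et al., 2025) addressed the first two difficulties without problem-dependent tuning. Yan et al. (2026) halved its communication with ParFreFL and added biased compression in ComParFreFL.

Their analysis bounds the momentum, sampling, and compression errors separately in mean square, using four lemmas and two main proofs. Normalized descent, however, only requires first moments. Working with these directly removes most of the calculation.

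### 1.1. Main Contributions

- **One proof for both theorems.** A single estimate for the average momentum error of an arbitrary set of clients replaces three of the original lemmas. A one-step invariant replaces the fourth. Appendix B contains the entire proof.

- **Explicit constants and their necessity.** We recover both published bounds with explicit constants (Corollary 1). One-dimensional examples show that every qualification we attach is needed (Theorem 2). A rescaled momentum parameter removes the participation ratio from the leading term (Remark 2).

## 2. A Unified Analysis of Parameter-Free Federated Learning

### 2.1. Problem Formulation

A server and $N$ clients minimize

$$
f(\theta):=\frac1N\sum_{i=1}^N f_i(\theta),\qquad f_i(\theta):=\mathbb E_{\xi\sim\mathcal D_i}[F(\theta;\xi)],\qquad \theta\in\mathbb R^d .
$$

There are $T$ rounds, each with $S$ sampled clients and $K$ local steps. We write

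$$
\Delta:=f(\theta^0)-\inf f<\infty,\qquad G_T:=\frac1T\sum_{t=0}^{T-1}\mathbb E\|\nabla f(\theta^t)\|.
$$

For quantities $x_1,\dots,x_N$ and a nonempty set $A\subseteq[N]$, let $x_A:=\frac1{|A|}\sum_{i\in A}x_i$. We use the convention $0/\|0\|=0$.

### 2.2. Description of the Algorithms

We index each momentum $m_i^t$ and control variate $c_i^t$ by the start of round $t$, a shift by one from Yan et al. (2026). Initially,

$$
c_i^0=m_i^0=\frac1K\sum_{k=0}^{K-1}\nabla F(\theta^0;\xi_i^{-1,k}).
$$

In round $t$, the server draws a uniformly random set $\mathcal S_t$ of $S$ clients. Let $\mathcal A_t$ denote the set of clients that update their state. In the published algorithms, $\mathcal A_t=\mathcal S_t$.

**Client Update.** Each $i\in\mathcal A_t$ starts at $\theta_i^{t,0}=\theta^t$. For $k=0,\dots,K-1$, it computes

$$
m_i^{t,k}=(1-\beta)m_i^t+\beta\nabla F(\theta_i^{t,k};\xi_i^{t,k}),\qquad
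\theta_i^{t,k+1}=\theta_i^{t,k}-\eta\frac{m_i^{t,k}}{\|m_i^{t,k}\|}.
$$

With $h_i^t:=\frac1K\sum_k\nabla F(\theta_i^{t,k};\xi_i^{t,k})$ and a compressor $\mathcal C_i$, it then sets

$$
m_i^{t+1}=(1-\beta)m_i^t+\beta h_i^t,\qquad
c_i^{t+1}=c_i^t+\mathcal C_i(m_i^{t+1}-c_i^t). \tag{1}
$$

The other clients leave both vectors unchanged.

**Server Update.** The server maintains $c_{[N]}^t$ and sets

$$
g^t=c_{[N]}^t+c_{\mathcal S_t}^{t+1}-c_{\mathcal S_t}^t,\qquad
\theta^{t+1}=\theta^t-\gamma\frac{g^t}{\|g^t\|}. \tag{2}
$$

This is ComParFreFL, and identity compressors give ParFreFL. Both use

$$
\beta=\sqrt{\frac{SK}{T}},\qquad \eta=\frac1{K(SKT)^{1/4}},\qquad \gamma=\frac{(SK)^{1/4}}{T^{3/4}}. \tag{3}
$$

### 2.3. Comparisons with the Original Statements

Theorems 1 and 2 of Yan et al. (2026) assert $G_T\le\mathcal O(R_1)$ for ParFreFL and $G_T\le\mathcal O(R_2)$ for ComParFreFL, where

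$$
\begin{aligned}
R_1&:=\frac{\Delta+L}{(SKT)^{1/4}}+\frac{\sigma}{\sqrt T}+\frac{S^{1/4}\sigma}{\sqrt N(KT)^{1/4}},\\
R_2&:=\frac{\Delta+L}{(SKT)^{1/4}}+\frac{\sigma}{\sqrt T}+\frac{\alpha\sqrt S\,\sigma}{\sqrt T},\qquad
\alpha:=\sqrt{\frac1N\sum_i\frac{q_i^4}{(1-q_i)^2}}+\sqrt{\frac1N\sum_iq_i^2}.
\end{aligned}
$$

The constants $L$, $\sigma$, and $q_i$ are defined in Section 2.4. The original proofs use $\beta\le1$, that is, $T\ge SK$. Two further points affect the meaning of these statements.

**1) Which Clients Update.** The original pseudocode freezes unsampled clients. The original momentum analysis instead applies the first recursion in (1) to all $N$ clients. To cover both readings, we allow either of two rules and let $p$ be the probability that a given client updates:

- the rule in the pseudocode, $\mathcal A_t=\mathcal S_t$, with $p=S/N$;
- the idealized rule, $\mathcal A_t=[N]$, with $p=1$.

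Under either rule, (2) uses the sampled set $\mathcal S_t$.

**2) Two Omitted Terms.** The terms $S^{1/4}\sigma/(\sqrt N(KT)^{1/4})$ and $\alpha(SK)^{1/4}L/T^{3/4}$ occur in the original proof for ComParFreFL but are absent from its last line. We retain them and state when $R_2$ absorbs them.

### 2.4. Theoretical Results

We use the original three assumptions. As usual, data samples, client sets, and compressor randomness are drawn independently.

**Assumption 1** (Smoothness). *Each $\nabla f_i$ is $L$-Lipschitz, with $L>0$.*

**Assumption 2** (Gradient Noise). *For all $i$ and $\theta$, and $\xi\sim\mathcal D_i$, we have $\mathbb E\nabla F(\theta;\xi)=\nabla f_i(\theta)$ and $\mathbb E\|\nabla F(\theta;\xi)-\nabla f_i(\theta)\|^2\le\sigma^2$.*

**Assumption 3** (Contractive Compression). *Each client has a $q_i\in[0,1)$ with $\mathbb E\|\mathcal C_i(x)-x\|^2\le q_i^2\|x\|^2$ for all $x$.*

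**Theorem 1.** *Let Assumptions 1–3 hold, use the parameters (3) with $T\ge SK$, and put $a:=\frac1N\sum_i\frac{q_i}{1-q_i}$. Under either update rule,*

$$
G_T\le\frac{\Delta+14L/p}{(SKT)^{1/4}}
+\frac{2S^{1/4}\sigma}{\sqrt N(KT)^{1/4}}
+\frac{(8/p+12a\sqrt S)\,\sigma}{\sqrt T}
+\frac{24a(SK)^{1/4}L}{p\,T^{3/4}}.
$$

**Corollary 1** (The Two Original Theorems). *In the same setting:*

*(i) ParFreFL satisfies $G_T\le\frac{14}{p}R_1$.*

*(ii) Once also $T\ge\alpha^2SK$, ComParFreFL satisfies $G_T\le\big(\frac{38}{p}+\frac{2\sigma}{\Delta+L}\big)R_2$.*

*Proof.* For (i), take $a=0$. For (ii), the identity $\frac q{1-q}=\frac{q^2}{1-q}+q$ and the Cauchy–Schwarz inequality give $a\le\alpha$, so $a\beta\le1$. The last term in Theorem 1 is then at most $24L/(p(SKT)^{1/4})$. The second is at most $2\sigma/(SKT)^{1/4}$, since $S\le N$. ∎

**Remark 1.** The factor $1/p$ equals one under full participation, and for every $S$ under the idealized rule. Thus part (i) has a numerical constant for the process that the original proof analyzes.

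**Remark 2.** Under the rule in the pseudocode, replace $\beta$ in (3) by $\frac NS\sqrt{SK/T}$, which is still parameter-free. For $T\ge N^2K/S$, inequality (8) below gives

$$
G_T\le\frac{\Delta+(14+24a\beta)L+2\sigma}{(SKT)^{1/4}}+\frac NS\cdot\frac{(8+12a\sqrt S)\,\sigma}{\sqrt T}.
$$

The term of order $T^{-1/4}$ now shows linear speedup in $SK$ with a numerical constant.

**Proof Sketch.** We write $g^t-\nabla f(\theta^t)$ as a momentum error, a sampled momentum increment, and three compression residuals. One lemma bounds momentum errors and increments averaged over any set $A$. Taking $A=[N]$ and $A=\mathcal S_t$ controls the first two terms. Taking $A=\{i\}$ bounds what a round can add to a residual, which the compressor then contracts.

## 3. Limits of the Convergence Guarantees

We now show that no condition or dependence in Corollary 1 can simply be deleted.

### 3.1. Theoretical Results

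**Theorem 2.** *Consider the published algorithms, with $\mathcal A_t=\mathcal S_t$ and parameters (3). Over instances satisfying Assumptions 1–3:*

*(i) $G_T/R_1$ and $G_T/R_2$ are unbounded if $T<SK$ is allowed, even with $S=N$ and $\sigma=\alpha=0$.*

*(ii) Both ratios are unbounded as $N/S$ grows, even with $T\ge SK$ and $\sigma=\alpha=0$.*

*(iii) $G_T/R_2$ is unbounded if $T<\alpha^2SK$ is allowed, even with $T\ge SK$, $S=N$, and $\sigma=0$.*

*(iv) $G_T/R_2$ is unbounded as $\sigma/(\Delta+L)$ grows, even with $T\ge SK$, $S=N$, and $\alpha=0$.*

**Remark 3.** The instances vary with $T$ or $K$, so they rule out uniform constants. We do not claim that the powers of $N/S$ and $\sigma$, or the thresholds on $T$, are optimal. Theorem 2 plays no role in the proof of Theorem 1.

### 3.2. Comparisons with Existing Analyses

The original argument is the only previous proof for these algorithms that we know of. Table 1 shows what replaces each of its parts. Analyses of related algorithms are discussed in Appendix A.

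*Table 1. Structure of the two proofs.*

| Quantity | Yan et al. (2026) | This paper |
|---|---|---|
| Average momentum error | Lemma 2(i): mean-square recursion with Young's inequality | Lemma 1, $A=[N]$ |
| Individual momentum error | Lemma 2(ii): a second such recursion | Lemma 1, $A=\{i\}$ |
| Sampling error | Lemmas 1 and 3: variance formula and expansion | Lemma 1, $A=\mathcal S_t$ |
| Compression error | Lemma 4 and a further mean-square expansion | Lemma 2: one-step invariant |
| Final assembly | One proof per algorithm | Identity (6) for both |

## 4. Conclusions

The convergence of ParFreFL and ComParFreFL rests on two facts: momentum noise is orthogonal across clients, and contraction keeps each compression residual proportional to one momentum increment. Using these directly gives a short common proof and identifies what the published bounds must hide in their constants.

## A. Related Work

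**Normalized Momentum.** The descent inequality (5) and the separation of momentum error into noise and drift come from Cutkosky & Mehta (2020). We apply that separation with random momentum weights and to every subset of clients.

**Error Feedback.** Update (1) follows EF21 (Richtárik et al., 2021) and its momentum version (Fatkhullin et al., 2023). The analyses closest to ours are those of Khirirat et al. (2024), who already track unsquared compression errors in a potential function, and Sadiev et al. (2025), who obtain parameter-agnostic rates. Their algorithms use all clients and no local loop. In the Polyak-momentum bound of Sadiev et al., compression also enters the $T^{-1/4}$ term. These results therefore do not contain Theorem 1. Writing the compressor input as a residual plus a momentum increment, as we do in Lemma 2, follows Yan et al. (2026).

**Partial Participation.** The direction (2) has the form used in SCAFFOLD (Karimireddy et al., 2020) and SCAFCOM (Huang et al., 2024). Virtual local runs for unsampled clients are a standard device in that literature. For a different parameter-free method with frozen client averages, Pan et al. (2026) also obtain a leading constant containing $L/p$.

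## B. Proof of Theorem 1

We first allow any $\beta\in(0,1]$ and $\eta,\gamma>0$. For the analysis, let every client run its local loop in every round, discarding the result if it is not in $\mathcal A_t$. This does not change the iterates. It defines all the $h_i^t$, and $\mathcal S_t$ is independent of these vectors and the past, taken together. Define

$$
e_i^t:=m_i^t-\nabla f_i(\theta^t),\qquad u_i^t:=h_i^t-m_i^t,\qquad r_i^t:=m_i^t-c_i^t,
$$

and the constants

$$
B:=L\eta K+\frac{L\gamma}{p\beta},\qquad U:=2B+\frac{2\sigma}{\sqrt K},\qquad v_t:=\beta+(1-\beta)(1-p\beta)^t\le1. \tag{4}
$$

Any vectors $x,g$ satisfy $\langle x,g/\|g\|\rangle\ge\|g\|-\|g-x\|\ge\|x\|-2\|g-x\|$. Smoothness therefore gives

$$
f(\theta^{t+1})\le f(\theta^t)-\gamma\|\nabla f(\theta^t)\|+2\gamma\|g^t-\nabla f(\theta^t)\|+\frac{L\gamma^2}2. \tag{5}
$$

Substituting $c=m-r$ in (2) yields

$$
g^t-\nabla f(\theta^t)=e_{[N]}^t+\beta u_{\mathcal S_t}^t-r_{[N]}^t+r_{\mathcal S_t}^t-r_{\mathcal S_t}^{t+1}. \tag{6}
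$$

Lemma 1 bounds the first two terms. It applies to $A=\mathcal S_t$ because this set is independent of the $u_i^t$. Lemma 2 bounds the other three. Hence

$$
\mathbb E\|g^t-\nabla f(\theta^t)\|\le B+\sigma\sqrt{\frac{v_t}{NK}}+2\beta\Big(B+\frac{\sigma}{\sqrt{SK}}\Big)+3a\beta U. \tag{7}
$$

Take expectations in (5), sum over $t$, and insert (7). Using $L\gamma\le B$ and $\sqrt{v_t}\le\sqrt\beta+(1-p\beta/2)^t$, we obtain

$$
G_T\le\frac{\Delta}{\gamma T}+(7+12a\beta)B+\frac{2\sigma}{\sqrt{NK}}\Big(\sqrt\beta+\frac2{p\beta T}\Big)+(4+12a\sqrt S)\frac{\beta\sigma}{\sqrt{SK}}. \tag{8}
$$

Under (3), we have $1/(\gamma T)=\eta K=\gamma/\beta=(SKT)^{-1/4}$, so $B\le2L/(p(SKT)^{1/4})$. Also $\beta/\sqrt{SK}=T^{-1/2}$ and $\beta T\ge\sqrt T$. Substitution in (8) proves Theorem 1. ∎

### B.1. Proof of Technical Lemmas

**Lemma 1.** *For every $t$ and every fixed nonempty $A\subseteq[N]$,*

$$
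\mathbb E\|e_A^t\|\le B+\sigma\sqrt{\frac{v_t}{|A|K}},\qquad
\mathbb E\|u_A^t\|\le2B+\frac{2\sigma}{\sqrt{|A|K}}.
$$

*Proof.* Write $h_i^t=\nabla f_i(\theta^t)+b_i^t+\zeta_i^t$, where

$$
\zeta_i^t:=\frac1K\sum_k\big(\nabla F(\theta_i^{t,k};\xi_i^{t,k})-\nabla f_i(\theta_i^{t,k})\big).
$$

Local iterates stay within $\eta K$ of $\theta^t$, so $\|b_i^t\|\le L\eta K$. Given the past, the $\zeta_i^t$ are independent across clients. Each is an average of $K$ martingale differences, so it has conditional mean zero and second moment at most $\sigma^2/K$.

Put $\beta_i^t:=\beta\,\mathbf 1\{i\in\mathcal A_t\}$, which has mean $p\beta$. By (1),

$$
e_i^{t+1}=(1-\beta_i^t)e_i^t+\beta_i^t(\zeta_i^t+b_i^t)+\nabla f_i(\theta^t)-\nabla f_i(\theta^{t+1}).
$$

Define the noise part of this recursion by $z_i^0:=e_i^0$ and $z_i^{t+1}:=(1-\beta_i^t)z_i^t+\beta_i^t\zeta_i^t$. Since $\beta_i^t$ is independent of the past and $\|\theta^{t+1}-\theta^t\|\le\gamma$,

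$$
\mathbb E\|e_i^{t+1}-z_i^{t+1}\|\le(1-p\beta)\,\mathbb E\|e_i^t-z_i^t\|+p\beta L\eta K+L\gamma .
$$

The last two terms sum to $p\beta B$, so $\mathbb E\|e_i^t-z_i^t\|\le B$ by induction.

For the noise part, the independence of $\mathcal S_t$ and the centering of the $\zeta_i^t$ give

$$
\mathbb E\langle z_i^{t+1},z_j^{t+1}\rangle
=\mathbb E[(1-\beta_i^t)(1-\beta_j^t)]\,\mathbb E\langle z_i^t,z_j^t\rangle
+\mathbb E[\beta_i^t\beta_j^t]\,\mathbb E\langle\zeta_i^t,\zeta_j^t\rangle .
$$

For $i\ne j$, this quantity starts at zero and remains zero. For $i=j$, the two coefficients are at most $1-p\beta$ and $p\beta^2$. Since $v_0=1$ and $v_{t+1}=(1-p\beta)v_t+p\beta^2$, we get $\mathbb E\|z_i^t\|^2\le v_t\sigma^2/K$. Thus $\mathbb E\|z_A^t\|^2\le v_t\sigma^2/(|A|K)$, and the first claim follows from the triangle and Jensen inequalities.

The second claim follows from the first, using $u_A^t=b_A^t+\zeta_A^t-e_A^t$, $\mathbb E\|\zeta_A^t\|\le\sigma/\sqrt{|A|K}$, and $v_t\le1$. ∎

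**Lemma 2.** *Each of $r_{[N]}^t$, $r_{\mathcal S_t}^t$, and $r_{\mathcal S_t}^{t+1}$ has expected norm at most $a\beta U$.*

*Proof.* Put $\rho_i:=\frac{q_i}{1-q_i}\beta U$. Suppose that $\mathbb E\|r_i^t\|\le\rho_i$, which holds at $t=0$ because $r_i^0=0$. Condition on $\mathcal S_t$, which is independent of $(r_i^t,u_i^t)$.

If $i\notin\mathcal A_t$, then $r_i^{t+1}=r_i^t$. Otherwise $r_i^{t+1}=\delta-\mathcal C_i(\delta)$ with $\delta=r_i^t+\beta u_i^t$. Assumption 3, Jensen's inequality, and Lemma 1 with $A=\{i\}$ then give

$$
\mathbb E\big[\|r_i^{t+1}\|\bigm|\mathcal S_t\big]\le q_i(\rho_i+\beta U)=\rho_i .
$$

In both cases, $r_i^t$ and $r_i^{t+1}$ have conditional expected norm at most $\rho_i$, which closes the induction. Averaging over clients finishes the proof, since $\mathbb E\rho_{\mathcal S_t}=\rho_{[N]}=a\beta U$. ∎

## C. Proof of Theorem 2

Take $d=S=1$ and give every client the loss $F(\theta;\xi)=\theta^2/2+\xi\theta$, with $\mathbb E\xi=0$. Then $L=1$ and $G_T=\frac1T\sum_t\mathbb E|\theta^t|$. Unless stated otherwise, $N=1$, $\xi=0$, $\theta^0=1$, and there is no compression.

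**Part (i).** For $T=1$ we have $G_T=1$, whereas $R_1=R_2=\frac32K^{-1/4}\to0$ as $K\to\infty$.

In the remaining parts, take $K=1$ and $T=n^4$ for an integer $n\ge6$. Then $\beta=n^{-2}$ and $\gamma=n^{-3}$, and all iterates lie in $[-2n,2n]$. Without noise, the momenta are convex combinations of iterates and lie there too.

**Part (ii).** Let $N=16n^5$. At most $T$ momenta ever differ from $1$, so

$$
g^t=m_{[N]}^t+\beta u_{\mathcal S_t}^t\ge1-\frac{4nT}{N}-4n\beta=\frac34-\frac4n>0 .
$$

Therefore $\theta^t=1-\gamma t$ throughout, and $G_T\ge n/2-2$. On the other hand, $R_1=R_2=3/(2n)$.

**Part (iii).** Let $\mathcal C_1(x)=x/(16n^5)$, which satisfies Assumption 3 with $q_1=1-1/(16n^5)$. The control variate is a convex combination of momenta, so it moves by at most $4n/(16n^5)=1/(4T)$ per round. Hence $g^t=c_1^{t+1}\ge3/4$. Again $G_T\ge n/2-2$, while $R_2=3/(2n)$.

**Part (iv).** We use skewed noise, a familiar obstruction for sign methods (Karimireddy et al., 2019). Let $\theta^0=0$ and $\xi=1-X/\pi$, where $X$ is Bernoulli with mean $\pi:=\beta/80$. Then $\Delta=0$, we may take $\sigma^2=80n^2$, and $R_2\le10/n$.

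Unrolling (1) gives

$$
g^t=y^t+1-\frac{W^t}{\pi},\qquad y^t:=\beta\sum_{s=0}^t(1-\beta)^{t-s}\theta^s,
$$

where $W^t$ is a convex combination of the Bernoulli variables drawn so far. With probability at least $1-4n^2\pi=0.95$, the latest $4n^2$ of them vanish (or all of them, if there are fewer). The rest have total weight at most $(1-\beta)^{4n^2}\le e^{-4}$. Markov's inequality thus gives

$$
\mathbb P(W^t/\pi\le1/2)\ge0.95-2e^{-4}>0.9 .
$$

A second use of Markov's inequality gives $\mathbb P(g^t>0)\ge0.9-2\mathbb E|y^t|$, and so $\mathbb E\,\mathrm{sign}(g^t)\ge0.8-4\mathbb E|y^t|$. Since $\sum_{t<T}\mathbb E|y^t|\le TG_T$,

$$
\mathbb E|\theta^t|\ge-\mathbb E\theta^t=\gamma\sum_{s<t}\mathbb E\,\mathrm{sign}(g^s)\ge\gamma(0.8\,t-4TG_T).
$$

Averaging over $t<T$ yields $(1+4n)G_T\ge0.4(n-n^{-3})$. Thus $\liminf_{n\to\infty}G_T\ge0.1$, while $R_2\to0$. ∎
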